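\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\RR}{{\mathbb R}}

\title{Using Ramp Margins to Reduce Multi-Stage Wasserstein Distributionally Robust Linear Programs to Two Stages:\\ The Factor Three Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Power systems are dispatched period by period, but their planning models usually have two stages. The Wasserstein distributionally robust unit commitment model of Cho and Yang reconciles the two by fixing an output interval for each generator and period in advance. We determine how much this restriction loses and show that no tractable model loses less in the worst case. Consider a multi-stage distributionally robust linear program whose periods are coupled by ramp limits and are independent under the nominal distribution. With tripled ramp limits, the two-stage interval model costs no more than the best fully adaptive policy, for every horizon, system size, sample size and radius. Our main result is that attaining any factor below three is NP-hard, even with one uncertain parameter per period and no integer variable. Unless $\mathrm{NP}=\mathrm{coNP}$, no efficiently constructible mixed-integer linear program attains such a factor either. For feasibility with $m$ uncertain parameters per period, the threshold is exactly $3-2^{1-m}$. With unchanged ramp limits and no integer variable, the interval model secures one third of the savings that ramping makes possible, and this fraction is also optimal. The feasibility threshold persists for unit commitment on DC networks.
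\end{abstract}

\section{Introduction}
In multi-stage optimization, each decision may depend on everything observed so far and on nothing observed later. The number of histories grows exponentially with the horizon, so practical models restrict the policies. This article concerns problems in which consecutive decisions are linked by ramp limits, as in economic dispatch and unit commitment (UC). We ask how close a tractable model can come to the fully adaptive optimum.

\subsection{Backgrounds}
The classical two-stage robust UC model \cite{BLSZZ} lets the dispatch depend on the whole trajectory of uncertainty. An operator cannot implement such a dispatch, and the difference matters when ramping capacity is scarce \cite{LSLZ}. One remedy is to choose, at the first stage, an output interval for each generator and period, in such a way that every move between consecutive intervals respects the ramp limit \cite{ZLLG,CIRI,LZG}. The second stage then splits into single-period problems. We call this the \emph{interval model}.

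Cho and Yang \cite{CY} combine the interval model with distributionally robust optimization (DRO) over a 1-Wasserstein ball. Applying an affine policy, they obtain a mixed-integer linear program (MILP) whose size does not depend on the number of samples. They name suboptimality and the multi-stage setting as subjects for further study. Both questions already arise before the affine policy is applied, because the intervals make the dispatch ignore all past observations. It is natural to expect that policies with more memory would give a tractable model with a better guarantee.

\subsection{Related Work}
Affine policies for multi-stage robust UC are developed in \cite{LSLZ,LS}. In \cite{LZG}, it is asked whether intervals shrink the feasible region of the multi-stage problem, and the question is addressed under additional assumptions. Two-stage robust and Wasserstein problems with high-dimensional uncertainty are known to be NP-hard \cite{FJMM,HK}. We know of no earlier result that determines the ramp margin needed by the interval model, or by efficient methods in general.

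The closest precedent for our upper bound comes from online algorithms. Dehghani et al.\ \cite{DEHLS} prove that, for the $k$-server problem with independent requests, a non-adaptive algorithm has at most three times the expected movement of the best online algorithm. Our upper bound uses their idea of lagging one step behind the optimal policy and resampling its history. We combine it with convexity to handle hard limits, and with the minimax theorem to handle ambiguity. No matching hardness of approximation is given in \cite{DEHLS}.

Our lower bound starts from the hardness of Label Cover \cite{ALMSS,Raz,Feige}. It uses the long code \cite{BGS} with a simple form of Fourier decoding \cite{Hastad}. Geometrically growing blocks, familiar from the estimation of monotone densities \cite{Birge}, keep the reduction polynomial.

\subsection{Contributions}
Let $V(\gamma)$ and $W(\gamma)$ be the optimal values of the multi-stage problem and of the interval model when all ramp limits are multiplied by $\gamma$. We make three contributions.

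First, we prove that
\[
V(3)\le W(3)\le V(1)
\]
when the periods are independent under the nominal distribution (Theorem~\ref{thm:upper}). For a fixed number $m$ of uncertain parameters per period, $W(3)$ is the value of an MILP of polynomial size. This is a linear program (LP) if the first stage is continuous.

Second, and mainly, we show that the factor three cannot be improved by any efficient method. For each $\gamma\in[1,3)$, it is NP-hard to find a number between $V(\gamma)$ and $V(1)$, even for $m=1$ and a continuous first stage (Theorem~\ref{thm:lower}). We also obtain the exact threshold $3-2^{1-m}$ for feasibility, and the exact approximation ratio $1/3$ for the savings due to ramping. The difficulty is that a policy with almost tripled ramp limits can overwrite almost everything that its state records about the past. The central step is a construction of polynomially many generators whose individual ramp limits jointly bound the rate of overwriting, with the sharp constant.

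Third, we apply both bounds to UC on DC networks (Theorem~\ref{thm:uc}). In particular, with one wind farm, the sample-size-independent MILP of \cite{CY} has the best feasibility guarantee available to any efficiently constructible MILP, unless $\mathrm{NP}=\mathrm{coNP}$.

Section~\ref{sec:problem} states the two models. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:uc} treats UC, and Section~\ref{sec:conclusions} discusses the scope of the results.

\medskip
\noindent\textbf{Notation.} The symbol $|\cdot|$ stands for the 1-norm of a vector, the size of a finite set or the length of an interval. We write $[\cdot]_k$ for the $k$th entry of a vector, $1_n$ for the all-ones vector and $\mathbf 1\{\cdot\}$ for an indicator. Vector inequalities are entrywise, and an infeasible problem has value $+\infty$. In statements on complexity, all data are rational. Finally,
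\[
\gamma_m:=3-2^{1-m}.
\]

\section{Problem Formulation}\label{sec:problem}
In period $t=1,\dots,T$, a vector $\xi_t$ in a bounded box $\Xi_t\subset\RR^m$ is observed. Let $\Xi:=\prod_t\Xi_t$. We are given sample trajectories $\xi^1,\dots,\xi^N\in\Xi$. Their empirical distribution is $\PP_{\rm e}$, its period marginals are $\hat\PP_t$, and $\PP_\otimes:=\bigotimes_t\hat\PP_t$. Let $d$ be the 1-Wasserstein distance induced by the 1-norm. For $\varepsilon>0$, let $\mathcal P_\varepsilon(\PP^\circ)$ be the set of distributions $\PP$ on $\Xi$ with $d(\PP,\PP^\circ)\le\varepsilon$.

The here-and-now decision $x$ lies in a bounded set $\mathcal X$ defined by linear inequalities, and some of its entries may be binary. The decision in period $t$ is
\begin{equation}\label{eq:static}
y_t\in\mathcal Y_t(x,\xi_t):=\{y: A_tx+B_ty+C_t\xi_t\le b_t\},
\end{equation}
where the inequalities include finite bounds on $y$. The first $n$ entries of $y_t$ form the vector $g_t$ of \emph{generator outputs}. Given $g_0\in\RR^n$, ramp limits $r\in\RR^n_+$ and a factor $\gamma\ge0$, we require
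\begin{equation}\label{eq:ramp}
g_t-g_{t-1}\in\gamma\mathcal R,\qquad \mathcal R:=[-r,r].
\end{equation}
A \emph{policy} is a sequence of Borel functions $y_t(\xi_1,\dots,\xi_t)$. The multi-stage problem is
\begin{equation}\label{eq:V}
V(\gamma):=\inf\Big\{c_0^\top x+\sup_{\PP\in\mathcal P_\varepsilon(\PP_\otimes)}\E_\PP\sum_t c_t^\top y_t\Big\},
\end{equation}
where the infimum is over $x\in\mathcal X$ and policies satisfying \eqref{eq:static} and \eqref{eq:ramp} for all $t$ and all $\xi\in\Xi$.

The interval model chooses, together with $x$, vectors $\underline g_t\le\overline g_t$ such that
\begin{equation}\label{eq:box}
\overline g_t-\underline g_{t-1}\le\gamma r,\qquad \overline g_{t-1}-\underline g_t\le\gamma r,\qquad \underline g_0=\overline g_0=g_0 .
\end{equation}
These decisions must make the single-period cost
\[
f_t(\xi_t):=\min\{c_t^\top y_t: y_t\in\mathcal Y_t(x,\xi_t),\ \underline g_t\le g_t\le\overline g_t\}
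\]
finite on $\Xi_t$. The function $f_t$ is then convex and continuous. As in \cite[Section 5.2]{CY}, the model is
\begin{equation}\label{eq:W}
W(\gamma):=\inf_{x,\underline g,\overline g}\Big\{c_0^\top x+\sup_{\PP\in\mathcal P_\varepsilon(\PP_{\rm e})}\E_\PP\sum_t f_t(\xi_t)\Big\}.
\end{equation}

The balls in \eqref{eq:V} and \eqref{eq:W} have different centers, but the interval model does not distinguish between them. Let $Z_t\subset\Xi_t$ be the grid of points whose $k$th entry, for each $k$, is an endpoint of the $k$th side of $\Xi_t$ or one of the values $[\xi^i_t]_k$. Thus $|Z_t|\le(N+2)^m$. Define the polytope
\[
\mathcal M:=\Big\{(\PP_1,\dots,\PP_T):\ \PP_t\text{ is a distribution on }Z_t,\ \sum_t d(\PP_t,\hat\PP_t)\le\varepsilon\Big\}.
\]
Reducing the worst case to such a grid is a known device; see the proof of \cite[Theorem 2]{CY}.

\begin{lemma}\label{lem:grid}
Let $f_t$ be convex and continuous on $\Xi_t$, and let $\PP^\circ\in\{\PP_{\rm e},\PP_\otimes\}$. Then
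\[
\sup_{\PP\in\mathcal P_\varepsilon(\PP^\circ)}\E_\PP\sum_tf_t(\xi_t)=\max_{(\PP_t)\in\mathcal M}\sum_t\E_{\PP_t}f_t .
\]
Moreover, $\bigotimes_t\PP_t\in\mathcal P_\varepsilon(\PP_\otimes)$ for every $(\PP_t)\in\mathcal M$.
\end{lemma}
\begin{proof}
Given $(\PP_t)\in\mathcal M$, draw $\xi^\circ\sim\PP^\circ$. Move each $\xi_t^\circ$ by an optimal transport plan from $\hat\PP_t$ to $\PP_t$, with independent randomness for different $t$. The resulting law has marginals $\PP_t$ and lies in $\mathcal P_\varepsilon(\PP^\circ)$. It is a product if $\PP^\circ$ is. This proves ``$\ge$'' and the last claim.

Conversely, couple $\xi\sim\PP$ and $\xi^\circ\sim\PP^\circ$ so that $\E|\xi-\xi^\circ|\le\varepsilon$. Round each entry of $\xi$ at random to an adjacent grid value, preserving its conditional mean. The distance to the corresponding entry of $\xi^\circ$ is affine between adjacent grid values, so the expected transport cost is unchanged. Hence the new marginals belong to $\mathcal M$. By Jensen's inequality, the objective does not decrease.
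\end{proof}

Let $\mathcal D(x,\gamma)$ be the polytope of tables $(y_t(\zeta))_{t,\,\zeta\in Z_t}$ with
\[
y_t(\zeta)\in\mathcal Y_t(x,\zeta),\qquad g_t(\zeta)-g_{t-1}(\zeta')\in\gamma\mathcal R\qquad\forall t,\ \zeta\in Z_t,\ \zeta'\in Z_{t-1},
\]
where $g_{t-1}(\zeta')$ is read as $g_0$ for $t=1$.

\begin{proposition}\label{prop:lp}
We have
\begin{equation}\label{eq:table}
W(\gamma)=\min_{x\in\mathcal X,\ y\in\mathcal D(x,\gamma)}\Big\{c_0^\top x+\max_{(\PP_t)\in\mathcal M}\sum_t\E_{\zeta\sim\PP_t}c_t^\top y_t(\zeta)\Big\}.
\end{equation}
Equivalently, $W(\gamma)$ is the optimal value of
\begin{equation}\label{eq:lp}
\begin{aligned}
\min_{x\in\mathcal X,\ y\in\mathcal D(x,\gamma),\ \lambda\ge0,\ \beta}\quad&c_0^\top x+\lambda\varepsilon+\frac1N\sum_{t,i}\beta_{ti}\\
\text{s.t.}\quad&c_t^\top y_t(\zeta)-\lambda|\zeta-\xi_t^i|\le\beta_{ti}\quad\forall t,\ i,\ \zeta\in Z_t .
\end{aligned}
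\end{equation}
For fixed $m$, this MILP has polynomial size. Its only binary variables are those of $x$.
\end{proposition}
\begin{proof}
Given feasible intervals, minimizers defining $f_t(\zeta)$ form a table in $\mathcal D(x,\gamma)$. Given a table, let $\underline g_t$ and $\overline g_t$ be the entrywise minimum and maximum of $g_t(\zeta)$ over $Z_t$. Then \eqref{eq:box} holds and $f_t(\zeta)\le c_t^\top y_t(\zeta)$. Since $Z_t$ contains the vertices of $\Xi_t$, convexity makes $f_t$ finite on $\Xi_t$. Lemma~\ref{lem:grid} now gives \eqref{eq:table}. Writing the inner maximum as an LP over transport plans and dualizing gives \eqref{eq:lp}.
\end{proof}

\section{Sufficiency of Tripled Ramp Limits}\label{sec:upper}
We first show that a fixed ramp margin compensates for the loss of all past observations.

\begin{theorem}\label{thm:upper}
For every instance and every $\gamma\ge0$,
\[
W(3\gamma)\le V(\gamma)\le W(\gamma).
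\]
Moreover, $V(\gamma)<\infty$ implies $W(\gamma_m\gamma)<\infty$.
\end{theorem}
\begin{proof}
Given feasible intervals, choose in each period the lexicographically smallest minimizer defining $f_t(\xi_t)$. This is a feasible policy. By Lemma~\ref{lem:grid}, its objective values in \eqref{eq:V} and \eqref{eq:W} agree. Thus $V(\gamma)\le W(\gamma)$.

Now fix $x$ and a policy feasible in \eqref{eq:V}, with objective value $v$. Take any distributions $\PP_t$ on $Z_t$, let $\xi\sim\bigotimes_t\PP_t$, and define
\[
\tilde y_t(\zeta):=\E\,y_t(\xi_1,\dots,\xi_{t-1},\zeta)\quad(\zeta\in Z_t),\qquad z_t:=\E\,g_t(\xi_1,\dots,\xi_t),\qquad z_0:=g_0 .
\]
Averaging \eqref{eq:static} and \eqref{eq:ramp} over the history gives
\begin{equation}\label{eq:avg}
\tilde y_t(\zeta)\in\mathcal Y_t(x,\zeta),\qquad \tilde g_t(\zeta)-z_{t-1}\in\gamma\mathcal R .
\end{equation}
In particular, any two values of $\tilde g_t$ differ by an element of $2\gamma\mathcal R$. Independence gives $z_t=\E_{\PP_t}\tilde g_t$, so
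\[
z_t-\tilde g_t(\zeta')=\sum_{\zeta\ne\zeta'}\PP_t(\zeta)\big(\tilde g_t(\zeta)-\tilde g_t(\zeta')\big)\in2\big(1-\PP_t(\zeta')\big)\gamma\mathcal R .
\]
Adding this relation for period $t-1$ to \eqref{eq:avg}, we obtain, for $t\ge2$,
\begin{equation}\label{eq:three}
\tilde g_t(\zeta)-\tilde g_{t-1}(\zeta')\in\big(3-2\PP_{t-1}(\zeta')\big)\gamma\mathcal R .
\end{equation}
Hence $\tilde y\in\mathcal D(x,3\gamma)$.

If $(\PP_t)\in\mathcal M$, the law of $\xi$ lies in $\mathcal P_\varepsilon(\PP_\otimes)$, and therefore
\[
c_0^\top x+\sum_t\E_{\PP_t}c_t^\top\tilde y_t=c_0^\top x+\E\sum_tc_t^\top y_t\le v .
\]
So for each element of $\mathcal M$, some table in $\mathcal D(x,3\gamma)$ costs at most $v$. Both sets are non-empty polytopes, and the expected cost is bilinear. By the minimax theorem, one table costs at most $v$ for all elements of $\mathcal M$. Then \eqref{eq:table} gives $W(3\gamma)\le v$.

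For the last claim, let $\PP_t$ be uniform on the vertices of $\Xi_t$. For a vertex $\zeta'$, the coefficient $3-2\PP_{t-1}(\zeta')$ in \eqref{eq:three} is at most $\gamma_m$. The entrywise minimum and maximum of $\tilde g_t$ over the vertices thus satisfy \eqref{eq:box} with factor $\gamma_m\gamma$. The resulting $f_t$ is finite at the vertices, and hence on $\Xi_t$.
\end{proof}

The theorem also gives a guarantee without any margin. The difference $V(0)-V(1)$ is the saving that ramping makes possible, compared with constant outputs.

\begin{corollary}\label{cor:third}
If $x$ is continuous and $V(0)<\infty$, then $V(0)-W(1)\ge\frac13\big(V(0)-V(1)\big)$.
\end{corollary}
\begin{proof}
Problem \eqref{eq:lp} is an LP whose right-hand side is affine in $\gamma$, so $W$ is convex. By Theorem~\ref{thm:upper}, $W(1)\le\frac23W(0)+\frac13W(3)\le\frac23V(0)+\frac13V(1)$.
\end{proof}

\begin{remark}
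Only the center of the ball in \eqref{eq:V} is a product; its other members may be correlated over time. If \eqref{eq:V} is centered at $\PP_{\rm e}$ instead, $W(3)$ is still at most its value at $\gamma=1$ once its radius is increased by $d(\PP_{\rm e},\PP_\otimes)$, because that ball contains $\mathcal P_\varepsilon(\PP_\otimes)$. The feasibility claim does not depend on the center.
\end{remark}

\section{Optimality of the Factor Three}\label{sec:lower}
The following theorem matches all three guarantees of Section~\ref{sec:upper}.

\begin{theorem}\label{thm:lower}
Fix $\delta\in(0,1)$. From a 3-CNF formula $\varphi$, one can construct in polynomial time an instance of \eqref{eq:V} of each of the following kinds, with no binary variable and with $r=1_n$.
\begin{enumerate}
\item[(a)] \emph{Cost.} Here $m=1$, $N$ depends only on $\delta$, and a rational number $v$ is also given. If $\varphi$ is unsatisfiable, then $V(1)=v$. Otherwise, $V(3-\delta)>v$.
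\item[(b)] \emph{Feasibility.} Here $m\ge1$ is any fixed integer. If $\varphi$ is unsatisfiable, then $V(1)=0$. Otherwise, $V(\gamma_m-\delta)=\infty$.
\item[(c)] \emph{Savings.} Here $m$ depends only on $\delta$, and $V(0)=0$. If $\varphi$ is unsatisfiable, then $V(1)=-1$. Otherwise, $V(1)\ge-1/(3-\delta)$.
\end{enumerate}
Statements (b) and (c) hold for every choice of the samples and the radius.
\end{theorem}

A conservative model that uses the ramp factor $\gamma$ has a value of at least $V(\gamma)$. It matches the fully adaptive optimum if this value is at most $V(1)$. The next corollary therefore applies to all such models, whatever policies they use. We call an MILP \emph{efficiently constructible} if it is computed from the instance in polynomial time.

\begin{corollary}\label{cor:opt}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm does any of the following on all instances with continuous $x$:
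\begin{enumerate}
\item[(a)] for a fixed $\gamma\in[1,3)$ and $m=1$, return a number in $[V(\gamma),V(1)]$;
\item[(b)] for fixed $m$ and $\gamma\in[1,\gamma_m)$, accept if $V(1)<\infty$ and reject if $V(\gamma)=\infty$;
\item[(c)] for a fixed $\alpha>1/3$ and a sufficiently large fixed $m$, return $\hat v\ge V(1)$ with $V(0)-\hat v\ge\alpha(V(0)-V(1))$ whenever $V(0)<\infty$.
\end{enumerate}
Unless $\mathrm{NP}=\mathrm{coNP}$, no efficiently constructible MILP does so either, through its optimal value in (a) and (c) or its feasibility in (b). In contrast, the LP \eqref{eq:lp} accomplishes these tasks for $\gamma=3$, $\gamma=\gamma_m$ and $\alpha=1/3$, respectively.
\end{corollary}
\begin{proof}
Take $\delta$ small in Theorem~\ref{thm:lower}. Then $\varphi$ is unsatisfiable if and only if, respectively, the returned number is at most $v$, the instance is accepted, or $\hat v\le-\alpha$. For a minimization MILP, each of these conditions has a polynomial-size certificate, which would place unsatisfiability in NP. The last claim follows from Theorem~\ref{thm:upper} and Corollary~\ref{cor:third}.
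\end{proof}

A two-period example shows where the constant comes from. Let $\Sigma$ be an alphabet of $q$ letters, with one generator for each $\sigma\in\Sigma$. In period 1, a letter is observed, and generator $\sigma$ must produce $2\mu(\sigma)-1$, where $\mu$ is the point mass at that letter. In period 2, it must produce $2\mu'(\sigma)-2$, where $\mu'$ is any distribution on $\Sigma$. Remembering the letter, that is, choosing $\mu'=\mu$, requires a ramp of $1$. Forgetting it requires a ramp of $3-2/q$, since a fixed $\mu'$ gives some letter a mass of at most $1/q$.

In the reduction, the policy keeps such a distribution for every past period. Section~\ref{sec:test} builds a terminal constraint that is vacuous if $\varphi$ is unsatisfiable, and otherwise forces the policy to forget one particular word almost entirely. Section~\ref{sec:gen} builds generators that charge for forgetting at nearly the rate of the example, however the policy distributes it over time.

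Throughout, we fix an alphabet $\Sigma$ of size $q\ge2$ and a rational $\eta\in(0,1/4]$. For a scalar $x\in[0,1]$, let
\[
\Delta(x):=\Big\{\mu\in\RR_+^\Sigma:\sum_\sigma\mu(\sigma)=x\Big\}.
\]
Only part (c) needs values of $x$ other than $1$.

\subsection{A Terminal Constraint}\label{sec:test}
We use the following form of the PCP and parallel repetition theorems \cite{ALMSS,Raz}; see \cite{Feige} for the regularity of the graph.

\medskip
\noindent\textbf{Label Cover.} \emph{For every $\rho>0$, there are finite sets $\mathcal A,\mathcal B$ and a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to a bipartite multigraph $(U,U',E)$ and maps $\pi_e:\mathcal A\to\mathcal B$, $e\in E$, with the following properties. All vertices of $U$ have the same positive degree. Say that labels $a_u\in\mathcal A$ and $b_{u'}\in\mathcal B$ satisfy $e=(u,u')$ if $\pi_e(a_u)=b_{u'}$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most $\rho|E|$ edges.}
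\medskip

Apply this with $\rho=4\eta^2$. Let $T:=|U|q^{|\mathcal A|}$, and identify the periods $j=1,\dots,T$ with the pairs $(u,\psi)$, where $u\in U$ and $\psi:\mathcal A\to\Sigma$. Below, $\E_\psi$ is the uniform average over all such maps. Let $\mathcal Q(x)$ be the set of $(\mu_1,\dots,\mu_T)\in\Delta(x)^T$ for which there are numbers $p_u(a),\kappa_{u'}\in[0,1]$ with
\begin{align}
\E_\psi\,\mu_{(u,\psi)}(\psi(a))-(1/q+\eta)x&\le p_u(a)&&\forall u\in U,\ a\in\mathcal A,\label{eq:t1}\\
\frac1{|E|}\sum_{e=(u,u')}\ \sum_{a:\,\pi_e(a)=b}p_u(a)&\le\kappa_{u'}&&\forall u'\in U',\ b\in\mathcal B,\label{eq:t2}\\
\sum_{u'\in U'}\kappa_{u'}&\le\eta x.\label{eq:t3}
\end{align}
The outer sum in \eqref{eq:t2} is over the edges incident to $u'$. This system is linear in $(x,\mu,p,\kappa)$ and has polynomial size.

\begin{lemma}\label{lem:test}
If $\varphi$ is unsatisfiable, then $\mathcal Q(1)=\Delta(1)^T$, and $(p,\kappa)$ can be chosen continuously in $\mu$. If $\varphi$ is satisfiable, there is a word $\omega\in\Sigma^T$ such that
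\[
\frac1T\sum_{j=1}^T\mu_j(\omega_j)\le(1/q+2\eta)x\qquad\forall x\in[0,1],\ \mu\in\mathcal Q(x).
\]
\end{lemma}
\begin{proof}
Suppose that $\varphi$ is unsatisfiable, and take $\mu\in\Delta(1)^T$. Equip the functions of $(\psi,\sigma)$ with the inner product $\langle F,F'\rangle:=\E_\psi\sum_\sigma F(\psi,\sigma)F'(\psi,\sigma)$. Put
\[
F_u(\psi,\sigma):=\mu_{(u,\psi)}(\sigma),\qquad \chi_a(\psi,\sigma):=\mathbf 1\{\psi(a)=\sigma\}-1/q .
\]
Then $\langle F_u,F_u\rangle\le1$ and $\langle\chi_a,\chi_{a'}\rangle=(1-1/q)\mathbf 1\{a=a'\}$. By Bessel's inequality, the numbers
\[
\alpha_u(a):=\langle F_u,\chi_a\rangle=\E_\psi\,\mu_{(u,\psi)}(\psi(a))-1/q
\]
satisfy $\sum_a\alpha_u(a)^2\le1$. Set $p_u(a):=\max\{\alpha_u(a)-\eta,0\}\in[0,1]$, so that \eqref{eq:t1} holds. Since $4\eta(\alpha-\eta)\le\alpha^2$ for every real $\alpha$, we have $\sum_a4\eta\,p_u(a)\le1$.

Let $\kappa_{u'}$ be the maximum over $b$ of the left-hand side of \eqref{eq:t2}, and label $u'$ with a maximizer. Label each $u$ at random, giving label $a$ a probability of at least $4\eta\,p_u(a)$. The expected fraction of satisfied edges is at least $4\eta\sum_{u'}\kappa_{u'}$, and it is at most $4\eta^2$. This proves \eqref{eq:t3}, and hence also $\kappa_{u'}\le1$. The chosen $p$ and $\kappa$ are continuous in $\mu$.

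Now suppose that labels $(a_u),(b_{u'})$ satisfy all edges, and set $\omega_{(u,\psi)}:=\psi(a_u)$. Let $\mu\in\mathcal Q(x)$. Using \eqref{eq:t1}, the regularity of $U$, and \eqref{eq:t2} with $b=b_{u'}$ and $p\ge0$, we get
\[
\frac1T\sum_j\mu_j(\omega_j)-(1/q+\eta)x\le\frac1{|U|}\sum_up_u(a_u)=\frac1{|E|}\sum_{(u,u')\in E}p_u(a_u)\le\sum_{u'}\kappa_{u'} .
\]
The right-hand side is at most $\eta x$ by \eqref{eq:t3}.
\end{proof}

\subsection{Generators That Limit Forgetting}\label{sec:gen}
We want to bound the total mass that is removed, in one period, from the letters of $\omega$. One generator for each candidate word would do this, but there are exponentially many words. Instead, each generator watches only $O(\log T)$ past periods and gives them large weights. The weights are built up slowly, so a policy that forgets nothing never needs a ramp above $1$.

A \emph{profile for period $t$} is an array $w=(w_j(\tau))$, $1\le j\le T$, $0\le\tau\le T$, such that
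\begin{enumerate}
\item[(P1)] $w_j(\tau)$ is non-decreasing in $\tau$, and $w_j(\tau)=0$ for $\tau<j$;
\item[(P2)] $\sum_j\big(w_j(\tau)-w_j(\tau-1)\big)\le1$ for all $\tau\ge1$;
\item[(P3)] $w_j(\tau)=w_j(t-1)$ for all $\tau\ge t-1$.
\end{enumerate}
Its \emph{support} is the set of $j$ with $w_j(t-1)>0$. By (P1), the support lies in $\{1,\dots,t-1\}$.

\begin{lemma}\label{lem:profile}
Let $K:=1+\log T/\log(1+\eta)$. For each $t\le T$, one can construct in polynomial time a set $\mathcal W_t$ of at most $2T$ profiles for period $t$, each with a support of size at most $K$, and a probability distribution on $\mathcal W_t$ under which
\begin{equation}\label{eq:unbiased}
\E\,w_j(t-1)=\frac1{1+\eta}\qquad\forall j<t .
\end{equation}
\end{lemma}
\begin{proof}
For $t=1$, take the zero profile. Let $t\ge2$. Define $s_1:=1$, $\ell_k:=\lceil\eta s_k\rceil$ and $s_{k+1}:=s_k+\ell_k$. Then
\[
s_k\ge(1+\eta)^{k-1},\qquad s_{k+1}-1\le(1+\eta)s_k .
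\]
We use only the indices $k$ with $s_k\le t-1$. There are at most $K$ of them, and their $\ell_k$ sum to at most $(1+\eta)(t-1)\le2T$. The real intervals
\[
J_k:=\Big[t-1-\frac{s_{k+1}-1}{1+\eta},\ t-1-\frac{s_k-1}{1+\eta}\Big]
\]
have disjoint interiors and lengths $\ell_k/(1+\eta)$. Moreover, $J_k\subseteq[t-1-s_k,\,t-1]\subseteq[0,t-1]$.

For $\theta\in[0,1)$, let $j_k:=t-s_k-\lfloor\theta\ell_k\rfloor$. These indices are distinct, since $s_k\le t-j_k<s_{k+1}$. Whenever $j_k\ge1$, set
\[
w_{j_k}(\tau):=|J_k\cap[0,\tau]| ,
\]
and set all other entries to zero. If $\tau<j_k$, then $\tau\le t-1-s_k$, which gives (P1). Property (P2) holds because the $J_k$ have disjoint interiors, and (P3) because they lie in $[0,t-1]$.

As $\theta$ increases, the profile changes at no more than $\sum_k(\ell_k-1)$ points. Hence at most $2T$ profiles occur, and these form $\mathcal W_t$. Let $\theta$ be uniform. Each $j<t$ satisfies $s_k\le t-j<s_{k+1}$ for exactly one of the indices $k$ in use. With probability $1/\ell_k$, we have $j_k=j$ and $w_j(t-1)=\ell_k/(1+\eta)$. Otherwise, $w_j(t-1)=0$. This proves \eqref{eq:unbiased}.
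\end{proof}

We now define the constraints of period $\tau$. Its variables include a \emph{record} $\mu^\tau=(\mu^\tau_1,\dots,\mu^\tau_\tau)\in\Delta(x)^\tau$. There is one generator for each triple $i=(t,w,\sigma)$, where $1\le t\le T$, $w\in\mathcal W_t$, and $\sigma$ assigns a letter $\sigma_j$ to each $j$ in the support of $w$. Its output is required to be
\begin{equation}\label{eq:gen}
[g_\tau]_i=\sum_{j\le\tau}w_j(\tau)\big(2\mu^\tau_j(\sigma_j)-x\big)-x\,\mathbf 1\{\tau\ge t\},
\end{equation}
where the sum runs over the support of $w$. All outputs lie in $[-T,T]$. We take $g_0=0$ and $r=1_n$. Since $q$ and $\eta$ are constants, the number of generators,
\[
n\le2T^2q^K=2q\,T^{\,2+\log q/\log(1+\eta)},
\]
is polynomial. In period $T$, we add the variables $(p,\kappa)$ and impose \eqref{eq:t1}--\eqref{eq:t3} on $\mu^T$. Let $\mathcal K_\tau(x)$ be the resulting feasible set of period $\tau$. It is described by polynomially many inequalities, linear in $(x,y_\tau)$. Records of different periods are linked only through the ramp limits.

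\begin{proposition}\label{prop:core}
The sets $\mathcal K_\tau$ have the following properties.
\begin{enumerate}
\item[(i)] Let $\varphi$ be unsatisfiable. For any $\nu_1,\dots,\nu_T\in\Delta(1)$, there are $y_\tau\in\mathcal K_\tau(1)$ with $\mu^\tau_\tau=\nu_\tau$ that satisfy \eqref{eq:ramp} with $\gamma=1$. Each $y_\tau$ is a continuous function of $\nu_1,\dots,\nu_\tau$ alone.
\item[(ii)] Let $\varphi$ be satisfiable, and let $\omega$ be the word of Lemma~\ref{lem:test}. If $y_\tau\in\mathcal K_\tau(x)$ satisfy \eqref{eq:ramp} and $\mu^\tau_\tau(\omega_\tau)=x$ for all $\tau$, then
\[
\gamma\ge(3-2/q-6\eta)\,x .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Set $\mu^\tau_j:=\nu_j$ for $j\le\tau$. Define $g_\tau$ by \eqref{eq:gen} and $(p,\kappa)$ by Lemma~\ref{lem:test}. For $i=(t,w,\sigma)$, (P1) gives
\[
[g_\tau-g_{\tau-1}]_i=\sum_{j\le\tau}\big(w_j(\tau)-w_j(\tau-1)\big)\big(2\nu_j(\sigma_j)-1\big)-\mathbf 1\{\tau=t\}.
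\]
For $\tau<t$, this lies in $[-1,1]$ by (P1) and (P2). By (P3), it equals $-1$ for $\tau=t$ and $0$ for $\tau>t$.

(ii) Let $S_t:=\sum_{j\le t}\mu^t_j(\omega_j)$ and $S_0:=0$. Fix $t$ and $w\in\mathcal W_t$, and consider the generator $i=(t,w,\sigma)$ with $\sigma_j=\omega_j$ on the support of $w$. By (P3), its ramp limit in period $t$ gives
\[
\gamma\ge[g_{t-1}-g_t]_i=x+2\sum_{j<t}w_j(t-1)\big(\mu^{t-1}_j(\omega_j)-\mu^t_j(\omega_j)\big).
\]
Take the expectation over $w$. By \eqref{eq:unbiased} and $\mu^t_t(\omega_t)=x$,
\[
\gamma\ge x+\frac2{1+\eta}\,(S_{t-1}-S_t+x).
\]
Now average over $t=1,\dots,T$ and apply Lemma~\ref{lem:test} to $\mu^T\in\mathcal Q(x)$:
\[
\gamma\ge x+\frac2{1+\eta}\Big(x-\frac{S_T}T\Big)\ge x+\frac{2(1-1/q-2\eta)}{1+\eta}\,x\ge(3-2/q-6\eta)\,x .
\]
The last step uses $0\le1-1/q-2\eta\le1$ and $1/(1+\eta)\ge1-\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
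It remains to tie the newest entry $\mu_t^t$ of the record to the observation $\xi_t$.

\medskip
\noindent\emph{Part (b).} Let $\Sigma=\{0,1\}^m$, $\Xi_t=[0,1]^m$ and $6\eta<\delta$. Take $\mathcal X=\{1\}$ and zero costs. Define $\mathcal Y_t(x,\xi_t)$ by adding to $\mathcal K_t(x)$ the constraints
\begin{equation}\label{eq:record}
\sum_{\sigma:[\sigma]_k=1}\mu^t_t(\sigma)\le[\xi_t]_k,\qquad\sum_{\sigma:[\sigma]_k=0}\mu^t_t(\sigma)\le1-[\xi_t]_k\qquad(k=1,\dots,m).
\end{equation}
If $\varphi$ is unsatisfiable, let $\nu_t$ be the law of $m$ independent bits with mean vector $\xi_t$. It satisfies \eqref{eq:record}, so Proposition~\ref{prop:core}(i) gives a feasible policy, and $V(1)=0$. If $\varphi$ is satisfiable, consider the scenario $\xi=\omega$. There \eqref{eq:record} forces $\mu^t_t(\omega_t)=x$. By Proposition~\ref{prop:core}(ii), no trajectory is feasible in this scenario for $\gamma=\gamma_m-\delta$.

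\medskip
\noindent\emph{Part (c).} Use the same constraints with $2^{1-m}+6\eta\le\delta$. Take $\mathcal X=[0,1]$, $c_0=-1$ and no other cost. For $x=0$, the zero policy is feasible for every $\gamma$. The generator with $t=1$ has output $-x$ in period 1, so $\gamma=0$ forces $x=0$. Thus $V(0)=0$. If $\varphi$ is unsatisfiable, then $x=1$ is feasible as in part (b), and $V(1)=-1$. Otherwise, the scenario $\omega$ forces $(3-\delta)x\le1$ when $\gamma=1$.

\medskip
\noindent\emph{Part (a).} Choose $q$ and $\eta$ with $2/q+6\eta<\delta$. Let $\Sigma=\{0,\dots,q-1\}$, $\Xi_t=[0,q-1]$, $\mathcal X=\{1\}$ and $c_0=0$. Take $\varepsilon=1/(2q)$ and the $N=q$ samples $\sigma1_T$, $\sigma\in\Sigma$, so that $\PP_\otimes$ is uniform on $\Sigma^T$. Add to $\mathcal K_t(1)$ the constraint $\sum_\sigma\sigma\,\mu^t_t(\sigma)=\xi_t$, and let the cost of period $t$ be $\sum_\sigma\sigma^2\mu^t_t(\sigma)$.

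Let $h$ be the piecewise affine interpolation of $\sigma\mapsto\sigma^2$ on $\Sigma$. It is convex with Lipschitz constant $2q-3$. By Jensen's inequality, the cost of period $t$ is at least $h(\xi_t)$. For all $\PP\in\mathcal P_\varepsilon(\PP_\otimes)$,
\[
\E_\PP\sum_th(\xi_t)\le v:=\frac Tq\sum_{\sigma\in\Sigma}\sigma^2+(2q-3)\varepsilon .
\]
Equality holds for the product law $\PP^\ast$ obtained by moving mass $\varepsilon$ from $q-2$ to $q-1$ in the first marginal. This law lies in the ball and gives every word of $\Sigma^T$ a positive probability.

If $\varphi$ is unsatisfiable, let $\nu_t$ be the distribution on $\{\lfloor\xi_t\rfloor,\lceil\xi_t\rceil\}$ with mean $\xi_t$. The policy of Proposition~\ref{prop:core}(i) costs exactly $\sum_th(\xi_t)$, so $V(1)=v$.

If $\varphi$ is satisfiable, consider the compact set of trajectories that are feasible in the scenario $\omega$ for $\gamma=3-\delta$. If it is empty, then $V(3-\delta)=\infty$. Otherwise, the cost of such a trajectory exceeds $\sum_th(\omega_t)$ by the sum of the variances of the distributions $\mu^t_t$. This sum vanishes only if $\mu^t_t(\omega_t)=1$ for all $t$, which Proposition~\ref{prop:core}(ii) excludes. By compactness, the sum is at least some $\beta>0$. Evaluating any feasible policy under $\PP^\ast$ gives $V(3-\delta)\ge v+\beta\,\PP^\ast(\omega)>v$. \qed

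\section{Application to Unit Commitment}\label{sec:uc}
UC differs from \eqref{eq:V} in two respects. Its ramp limits depend on the commitment, which matters for the upper bound. Its single-period constraints come from one fixed network, which matters for the lower bound. We deal with both in this section, reusing some symbols.

\subsection{UC Model}
We use the constraints of \cite[Section 5.1]{CY}. The binary here-and-now variables $u^{\rm o}_{it},u^{\rm u}_{it},u^{\rm d}_{it}$ indicate whether generator $i$ is on, starts up or shuts down in period $t$. They are subject to minimum up and down times. The outputs satisfy
\begin{gather}
\underline X_iu^{\rm o}_{it}\le g_{it}\le\overline X_iu^{\rm o}_{it},\nonumber\\
-\gamma r_iu^{\rm o}_{it}-X^{\rm sd}_iu^{\rm d}_{it}\le g_{it}-g_{i(t-1)}\le\gamma r_iu^{\rm o}_{i(t-1)}+X^{\rm su}_iu^{\rm u}_{it}.\label{eq:ucramp}
\end{gather}
The start-up and shut-down limits $X_i^{\rm su},X_i^{\rm sd}$ are not scaled by $\gamma$. We assume that $X^{\rm su}_i\le\underline X_i+2r_i$.

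Each bus may have a generator, a load and a renewable source. The output of $m$ sources, which we call wind farms, is uncertain. Renewable output can be curtailed and load can be shed, at linear penalties. The net injections must balance and must respect the line limits of a DC network.

Let $V_{\rm UC}(\gamma)$ be the value of \eqref{eq:V} under these constraints. Let $W_{\rm UC}(\gamma)$ be the value of the interval model, in which \eqref{eq:ucramp} must hold for all outputs in consecutive intervals. This is the model of \cite[Section 5.2]{CY} before the affine policy is applied.

\subsection{Guarantees and Their Optimality}
\begin{theorem}\label{thm:uc}
\begin{enumerate}
\item[(a)] For every UC instance, $V_{\rm UC}(3)\le W_{\rm UC}(3)\le V_{\rm UC}(1)$. Every commitment that is feasible for the multi-stage problem with $\gamma=1$ is feasible for the interval model with $\gamma=\gamma_m$. Both claims also hold if curtailment and shedding are forbidden.
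\item[(b)] Fix $m\ge1$ and $\delta\in(0,1)$. From a 3-CNF formula $\varphi$, one can construct in polynomial time a UC instance with $m$ wind farms such that the following holds for all samples and radii. If $\varphi$ is unsatisfiable, then $V_{\rm UC}(1)=0$, attained without curtailment or shedding. Otherwise, $V_{\rm UC}(\gamma_m-\delta)>0$, and this value is $+\infty$ if curtailment and shedding are forbidden.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The proofs of Proposition~\ref{prop:lp} and Theorem~\ref{thm:upper} apply once we check the ramp constraints of the averaged table $\tilde y$. Fix a commitment, a policy feasible for $\gamma=1$, and a generator $i$.

If $t=1$, or if the generator is off in period $t-1$ or $t$, one of the two outputs in \eqref{eq:ucramp} is a constant. The constraint is then a bound on the other output, and averaging preserves it. Otherwise, $|\tilde g_{it}(\zeta)-z_{i(t-1)}|\le r_i$ as in \eqref{eq:avg}. The values of $\tilde g_{i(t-1)}$ lie within $r_i$ of $z_{i(t-2)}$ if the generator is on in period $t-2$, and in $[\underline X_i,X_i^{\rm su}]$ if it is not. In either case they differ by at most $2r_i$. These are the only two facts used to derive \eqref{eq:three}.

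(b) We realize the instance of Theorem~\ref{thm:lower}(b) on a network. By adding variables fixed at zero, we give all periods the same decision vector $y$. Let $z:=(y,\xi_t,-1)$. All entries of $z$ lie in $[-T,T]$, and every single-period constraint has the form $a^\top z\le0$.

Call a line of limit zero a \emph{tie}. It carries no flow, so its two ends have the same phase angle. All other lines have limit $H$, to be chosen below. Susceptances equal $1$ unless stated otherwise. The network consists of a reference bus $o$, of angle zero, and the following parts.
\begin{itemize}
\item For each entry $k$ of $z$, a bus $k$ is joined to $o$ by a line. For an entry of $y$, this bus has a load $T$ and a generator with range $[0,2T]$ and initial output $T$. The ramp limit is $1$ for entries of $g$ and $2T$ for the others. For an entry of $\xi_t$, the bus has a wind farm whose available output is that entry. For the last entry of $z$, it has a load $1$.
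\item For each $k$, there are three further buses $k^+,k^-,k^0$. Ties join $k$ to $k^+$ and $k^0$ to $o$. Lines join $k^0$ to $k^+$ and to $k^-$. Bus $k^0$ has no injection.
\item For each constraint $a^\top z\le0$ of each period $t$, a bus $e$ is joined to $o$ by a tie. A line of susceptance $|[a]_k|$ joins $e$ to $k^+$ if $[a]_k>0$, and to $k^-$ if $[a]_k<0$. The load at $e$ is $0$ in period $t$ and $H$ in all other periods.
\item The buses $o$ and $k^\pm$ have load $H$. These buses and the buses $e$ each have a generator with range $[0,2H]$, initial output $H$ and ramp limit $2H$.
\end{itemize}
All generators are initially on, with $X_i^{\rm su}=X_i^{\rm sd}=r_i$ and minimum up and down times of one period. Curtailment and shedding cost $1$ per unit, and all other costs are zero.

Consider a dispatch of zero cost in period $t$, and let $[z]_k$ be the net injection at bus $k$. The angles at $k$ and $k^+$ equal $[z]_k$. The angle at $k^0$ is zero, so the balance at $k^0$ makes the angle at $k^-$ equal to $-[z]_k$. Each bus $e$ has angle zero, so its net injection is $-a^\top z$. If its constraint belongs to period $t$, this injection is the output of its generator. Hence $a^\top z\le0$.

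Conversely, for any $z$ satisfying the constraints of period $t$, these angles define a balanced DC flow. All flows and injections are linear in $z$. Choose $H$, of polynomial bit length, to bound their absolute values whenever all entries of $z$ lie in $[-T,T]$. Then all line limits and generator ranges are respected.

Every policy of the original instance thus gives a zero-cost policy with all generators on. This settles the unsatisfiable case. For $\gamma\ge1$, \eqref{eq:ucramp} implies $|g_{it}-g_{i(t-1)}|\le\gamma r_i$ under every commitment. So every zero-cost trajectory gives a feasible trajectory of the original instance. If $\varphi$ is satisfiable and $\gamma=\gamma_m-\delta$, there is none in the scenario $\omega$. The problem is then infeasible without curtailment and shedding. With them, compactness bounds the cost in scenario $\omega$ below by a positive constant. Costs are non-negative, and since $\varepsilon>0$, the ball contains a distribution with positive mass at $\omega$. Hence $V_{\rm UC}(\gamma_m-\delta)>0$.
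\end{proof}

As $\gamma_m\to3$, no factor below three can be guaranteed efficiently for UC with every fixed number of wind farms, in the sense of Corollary~\ref{cor:opt}.

\begin{remark}
Lines of limit zero are not essential. Replace a tie by two lines of limit $1$ that meet at a new bus with load $2$, and add one unit of certain renewable output at each end. At zero cost, both lines carry exactly this unit to the new bus. The two ends therefore have equal angles and exchange no other power.
\end{remark}

For one wind farm, the feasibility guarantee survives the affine policy that makes the model of \cite{CY} independent of sample size.

\begin{corollary}
Let $m=1$. If the multi-stage UC problem is feasible with $\gamma=1$, then the interval model with the affine policy of \cite[Section 5.2]{CY} is feasible with $\gamma=2$. This also holds if curtailment and shedding are forbidden. In that setting, unless $\mathrm{NP}=\mathrm{coNP}$, there is no $\gamma\in[1,2)$ for which some efficiently constructible MILP is feasible whenever $V_{\rm UC}(1)<\infty$ and infeasible whenever $V_{\rm UC}(\gamma)=\infty$.
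\end{corollary}
\begin{proof}
Theorem~\ref{thm:uc}(a) gives feasible intervals for $\gamma_1=2$. In each period, interpolate between feasible dispatches at the two endpoints of $\Xi_t$. The result is feasible by convexity. It is affine in the forecast error of that period, which is the form used in \cite{CY}. The last claim follows from Theorem~\ref{thm:uc}(b), as in Corollary~\ref{cor:opt}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
We determined the ramp margin at which multi-stage Wasserstein distributionally robust LPs with ramp coupling become tractable, for continuous decisions and a fixed number $m$ of uncertain parameters per period. It is $3$ for cost and $3-2^{1-m}$ for feasibility, and the two-stage interval model attains both values. Richer policies may help on particular systems, but they cannot improve these guarantees while remaining tractable.

The lower bounds are worst-case statements. The hard instances have many generators, with ranges of up to $2T$ times their ramp limit. The cost gap that we prove in Theorem~\ref{thm:lower}(a) is exponentially small, unlike the gaps in parts (b) and (c). For UC with a given number $m$ of wind farms, we locate the cost threshold only between $\gamma_m$ and $3$. Temporally dependent nominal distributions and energy storage remain open directions.

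\end{document}
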